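\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathptmx}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\CC}{\mathbb{C}}

\title{Persistence of excitation for generic linear switched systems under constrained switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when data collected under constrained switching determine a linear switched system for all switching sequences. The data are noise-free, the switching and the order $n$ are known, and the true system is generic. The constraint is a finite automaton with $e$ edges, labelled by the $\sigma$ modes. For $m$ inputs, $p$ outputs and $n>\max\{32e^8,(m+p)e\}$, we prove that the system is determined if and only if, in every quotient of the automaton, the edges outnumber the vertices by at least $\sigma-1$. This count can be checked in polynomial time. If it falls short by $\kappa$, then $\kappa n^2+O(n)$ parameters remain undetermined. The spanning tree criterion for aligning locally identified submodels is a special case. We also give a sufficient condition that is valid at every order. It implies that an infinite switching signal with two modes is persistently exciting for generic systems of every order if and only if it is not eventually periodic.
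\end{abstract}

\section{Introduction}

A model of a linear switched system (LSS) is expected to predict the output under switching sequences that did not occur in the identification experiment. The experiment itself is rarely free. A converter may have to respect a volt-second balance, a scheduler may have to serve each task once per frame, and a batch plant may run only a few recipes. Such rules are commonly described by a finite automaton \cite{Philippe}. One would like to know which of them leave enough freedom to identify the system.

Two answers are available at opposite extremes. Petreczky and Bako \cite{PB} proved that stable LSSs are identified asymptotically under a suitable continuous input if every finite word of modes occurs with positive frequency. They remark that this requirement is strong. Bencherki, T\"urkay and Ak\c{c}ay \cite{BTA}, extending \cite{VV}, considered slow switching. Each submodel is first identified in its own state basis, and the bases are then aligned from the transients after the switches. They showed that $\sigma-1$ pairs of modes suffice for the alignment, provided that the pairs form a spanning tree.

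This paper shows that the number $\sigma-1$ governs every constraint given by an automaton, including those under which no mode is ever active twice in a row. For generic systems of large order, the constraint is persistently exciting (PE) exactly when the number of edges minus the number of vertices is at least $\sigma-1$, and remains so however the vertices are merged. Necessity is a parameter count. The main result is that no other obstruction exists, and that no second model fits the data, even far from the true one.

\subsection{Organization of the paper}
Section~\ref{s:prob} states the problem and reviews earlier work. Section~\ref{s:int} reduces it to equations for a family of basis transformations, and Section~\ref{s:pe} passes to a single finite experiment. Section~\ref{s:graph} relates the count to a matrix rank. The main result is proved in Section~\ref{s:main}. Section~\ref{s:all} contains the results valid at every order. Sections~\ref{s:ex} and~\ref{s:con} give examples and conclusions.

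\section{Problem formulation}\label{s:prob}

Consider the LSS
\begin{equation}\label{lss}
x(k+1)=A_{\varphi(k)}x(k)+B_{\varphi(k)}u(k),\qquad y(k)=C_{\varphi(k)}x(k)+D_{\varphi(k)}u(k),
\end{equation}
where $x(k)\in\mathbb{R}^n$, $u(k)\in\mathbb{R}^m$, $y(k)\in\mathbb{R}^p$ and $\varphi(k)\in\mathbb{S}=\{1,\dots,\sigma\}$, with $n,m,p\ge1$ and $\sigma\ge2$. We call $\cP=(A_\nu,B_\nu,C_\nu,D_\nu)_{\nu\in\mathbb{S}}$ a model of order $n$. Two models are \emph{isomorphic} if they differ by one similarity transformation common to all modes. The Markov parameter of a word $\nu_0\cdots\nu_l$ is $C_{\nu_l}A_{\nu_{l-1}}\cdots A_{\nu_1}B_{\nu_0}$ if $l\ge1$, and $D_{\nu_0}$ if $l=0$.

\begin{assumption}[Data]
The signals $u$, $y$ and $\varphi$ are measured without noise. The order $n$ is known and $x(0)$ is unknown.
\end{assumption}

An \emph{automaton} $\cG$ consists of a finite vertex set $\cV$ and an edge set $\cE\subset\cV\times\mathbb{S}\times\cV$. The edge $(i,\nu,j)$ has source $i$, label $\nu$ and target $j$. A word is \emph{admissible} if it labels a directed walk. We put $v=|\cV|$ and $e=|\cE|$, and fix a vertex $o$.

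\begin{assumption}[Constraint]\label{a:aut}
Every mode labels an edge, and every vertex has an incoming and an outgoing edge. In particular, $v\le e$.
\end{assumption}

Both assumptions are in force throughout. A property holds for \emph{generic} parameters if it holds outside the zero set of a nonzero polynomial. Thus a generic property holds for almost every model in the class of \cite{BTA}, whose submodels are stable, minimal and without poles at zero.

\begin{definition}\label{d:pe}
Two models are compatible on $\cG$ if their Markov parameters agree on all admissible words. The automaton $\cG$ is PE of order $n$ if, for generic $\cP$ of order $n$, every model of order $n$ compatible with $\cP$ is isomorphic to $\cP$.
\end{definition}

Only the true model is required to be generic. Its competitors are arbitrary.

\begin{problem}[Main problem]\label{p:main}
Decide from $\cG$ whether it is PE. If it is not, find how many parameters remain undetermined.
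\end{problem}

Any map $f$ defined on $\cV$ gives a \emph{quotient} of $\cG$, with vertex set $f(\cV)$ and edge set $f(\cE)=\{(f(i),\nu,f(j)):(i,\nu,j)\in\cE\}$. Edges that become equal are counted once. We define the \emph{deficiency} of $\cG$ by
\begin{equation}\label{kappa}
\kappa=\sigma-1-\min_f\big(|f(\cE)|-|f(\cV)|\big).
\end{equation}
A constant map shows that $\kappa\ge0$.

\subsection{Motivation for the count}
Give each edge of a quotient its own submodel and each vertex its own state basis. The admissible data then depend on about $(|f(\cE)|-|f(\cV)|)n^2$ parameters. An LSS has about $(\sigma-1)n^2$ parameters up to isomorphism, so $\kappa=0$ is necessary for large $n$. Sufficiency does not follow from such a count. All edges with the same label carry the same matrices, so the equations are not in general position. They are also nonlinear.

\subsection{Related work}
Realization theory under arbitrary switching is developed in \cite{PBS}. PE conditions for switched regression models are given in \cite{Mu}, and finite-sample bounds under independent random switching in \cite{Racz}. Reductions that preserve the response to a constrained set of switching sequences are studied in \cite{Bastug}. For parameter-varying models, local experiments alone do not in general fix a common basis \cite{ZL,APM}. The generic viewpoint on restricted classes of experiments appears for bilinear systems in \cite{SWM}. We know of no earlier necessary and sufficient criterion for generic identifiability under a general automaton.

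The proofs use results on noncommutative rank \cite{FR,IQS1,DM,IQS2}, stated in Theorem~\ref{t:blow}. For a connected automaton, Theorem~\ref{t:rank} is a matrix form of Jaikin-Zapirain's theorem that free groups are $L^2$-subgroup rigid \cite{JZ}. We claim no novelty for it, but prove the form we need. Linear systems on graphs of this kind, and the use of an ordering of the free group, go back to the proofs of the Hanna Neumann conjecture \cite{Friedman,Mineyev}.

\subsection{Contributions}
\begin{enumerate}
\item If $\kappa=0$, then $\cG$ is PE of every order $n>32e^8$, even with one input and one output (Theorem~\ref{t:main}). For a strongly connected automaton, one trajectory of polynomial length suffices.
\item For fixed $\cG$, $m$ and $p$, the models compatible with a generic system form, up to isomorphism, a family of dimension $\kappa n^2+O(n)$. The number $\kappa$ is computable in polynomial time.
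\item A scalar rank test guarantees PE of every order (Theorem~\ref{t:scalar}). It applies to every two-mode signal that is not eventually periodic, and to every signal that obeys no balance law between the modes (Theorem~\ref{t:signal}).
\end{enumerate}

\section{Interpolation conditions for basis transformation}\label{s:int}

For each vertex $i$, fix a walk of length $n$ ending at $i$ and one starting at $i$. Let $\alpha_i$ and $\beta_i$ be their labels. Let $\cR_i$ be the reachability matrix of (\ref{lss}) along $\alpha_i$ and $\cO_i$ the observability matrix along $\beta_i$. These matrices have rank $n$ when all modes equal one minimal system, hence also for generic $\cP$. The \emph{test words} are $\alpha_i\beta_i$ for $i\in\cV$ and $\alpha_i\nu\beta_j$ for $(i,\nu,j)\in\cE$. A factor of a word is a block of consecutive letters.

\begin{lemma}\label{l:glue}
Suppose that all $\cR_i$ and $\cO_i$ have rank $n$. For a model $\cP'$ of order $n$, the following are equivalent.
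\begin{enumerate}
\item[(a)] $\cP$ and $\cP'$ are compatible on $\cG$.
\item[(b)] Their Markov parameters agree on all factors of the test words.
\item[(c)] There are nonsingular matrices $T_i$ such that, for every edge $(i,\nu,j)$,
\begin{equation}\label{glue}
A'_\nu=T_jA_\nu T_i^{-1},\quad B'_\nu=T_jB_\nu,\quad C'_\nu=C_\nu T_i^{-1},\quad D'_\nu=D_\nu.
\end{equation}
\end{enumerate}
The matrices $T_i$ are then unique.
\end{lemma}

{\em Proof.} Clearly (a) implies (b). Under (b), $\cO'_i\cR'_i=\cO_i\cR_i$ has rank $n$. Hence $\cO'_i=\cO_iT_i^{-1}$ and $\cR'_i=T_i\cR_i$ for a nonsingular $T_i$. The matrices $\cO_jA_\nu\cR_i$, $\cO_jB_\nu$, $C_\nu\cR_i$ and $D_\nu$ are also the same for both models, which gives (\ref{glue}). Under (c), the transformations cancel along each walk. This gives (a), and also $\cO'_i=\cO_iT_i^{-1}$, which determines $T_i$. \qedwhite

\medskip
We now allow complex entries, and use ``dense'' in the sense of the Zariski topology. A constructible subset of a parameter space either contains the generic points or avoids them. A generic property of complex models holds for generic real models.

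Let $\cT(\cP)$ be the set of families $T=(T_i)$ of nonsingular complex matrices with $T_o=I$ for which the right-hand sides in (\ref{glue}) depend only on $\nu$. Denote the resulting model by $T\cdot\cP$. By Lemma~\ref{l:glue}, for generic real $\cP$ the real points of $\cT(\cP)$ correspond bijectively to the isomorphism classes of compatible models. The class of $\cP$ corresponds to the constant family $I$. Every other class differs from $\cP$ on some Markov parameter, by the same lemma applied to the automaton with one vertex.

Linearizing at $I$ gives the space $\cK(\cP)$ of families $X=(X_i)$ with $X_o=0$ such that, for any two edges $(i,\nu,j)$ and $(i',\nu,j')$,
\begin{equation}\label{lin}
(X_j-X_{j'})A_\nu=A_\nu(X_i-X_{i'}),\quad (X_j-X_{j'})B_\nu=0,\quad C_\nu(X_i-X_{i'})=0.
\end{equation}
Let $\Delta$ be the least value of $\dim\cK(\cP)$, which is also its generic value.

\begin{lemma}\label{l:fibre}
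(a) For generic real $\cP$, the real points of $\cT(\cP)$ form a set of dimension $\Delta$.

(b) Let $\cU$ be a dense open set of complex models. For generic $\cP$, the families $T$ with $T\cdot\cP\in\cU$ are dense in $\cT(\cP)$.

(c) $\Delta\ge\kappa n^2-(e-\sigma)(m+p)n$.
\end{lemma}

{\em Proof.} On the irreducible variety of all pairs $(T,\cP')$ with nonsingular $T_i$ and $T_o=I$, define
\[
\Psi(T,\cP')=\big(T_j^{-1}A'_\nu T_i,\;T_j^{-1}B'_\nu,\;C'_\nu T_i,\;D'_\nu\big)_{(i,\nu,j)\in\cE}.
\]
The fibre through $(I,\cP)$ is $\{(T,T\cdot\cP):T\in\cT(\cP)\}$, and the kernel of the differential there is isomorphic to $\cK(\cP)$. Multiplying $T$ on the right by a fixed family changes $\Psi$ by an invertible linear map. So the fibre through $(I,\cP)$, for generic $\cP$, is a translate of a generic fibre.

By the theorem on the dimension of fibres, all components of a generic fibre have dimension $\Delta$. The proper closed subset $\{\cP'\notin\cU\}$ meets it in a set that is empty or of smaller dimension. This proves (b) and the upper bound in (a). At a generic real $(I,\cP)$ the differential has its maximal rank. The constant rank theorem then gives a real manifold of dimension $\Delta$ in the fibre, proving (a).

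For (c), let $f$ attain the minimum in (\ref{kappa}) and let $X_i$ depend only on $f(i)$. Then (\ref{lin}) has $(|f(\cV)|-1)n^2$ unknowns and reduces to $(|f(\cE)|-\sigma)n(n+m+p)$ equations. \qedwhite

\section{PE hybrid inputs}\label{s:pe}

Definition~\ref{d:pe} refers to all admissible words. A dimension count in the spirit of \cite{Sontag} shows that one finite experiment carries the same information. Let $J=\sigma(n+m)(n+p)+n$ be the number of entries in a model and its initial state.

\begin{lemma}\label{l:finite}
Suppose that each test word has $J+1$ disjoint occurrences in $\varphi(0)\cdots\varphi(N-1)$. Fix $x(0)$ and a model $\cP$ as in Lemma~\ref{l:glue}. For almost every $u\in\mathbb{R}^{mN}$, every model of order $n$ that reproduces $y(0),\dots,y(N-1)$ from some initial state is compatible with $\cP$.
\end{lemma}

{\em Proof.} Fix one entry of the Markov parameter of one factor of a test word. Consider the pairs $(\cP',x'(0))$ for which this entry is wrong. For each pair, the output error is an affine function of $u$. By causality, the disjoint occurrences select a triangular submatrix of size $J+1$, with nonzero diagonal, in its linear part. So the inputs giving zero error form a set of dimension at most $mN-J-1$. The pairs form a semialgebraic set of dimension at most $J$, and hence the union of these sets of inputs has measure zero. There are finitely many entries to consider, and Lemma~\ref{l:glue} applies. \qedwhite

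\medskip
If $\cG$ is strongly connected, a closed walk of length at most $2e(2n+v)$ contains all test words. Repeating it gives an admissible sequence as in Lemma~\ref{l:finite} with
\begin{equation}\label{length}
N\le 2e(2n+v)(J+1).
\end{equation}
Conversely, no admissible experiment separates $\cP$ from $T\cdot\cP$. On a walk starting at $i$, the two models give the same output from the initial states $x(0)$ and $T_ix(0)$.

\section{Relations with graph theory}\label{s:graph}

For a tuple $R=(R_\nu)$ of $k\times k$ matrices, let $\cN(R)$ be the space of maps $r:\cV\to\CC^k$ with $r_o=0$ for which there are vectors $\tau_\nu$ satisfying
\begin{equation}\label{twist}
r_j=R_\nu r_i+\tau_\nu\qquad\text{for all }(i,\nu,j)\in\cE.
\end{equation}
We shall compute its generic dimension from the following known result.

\begin{theorem}[\cite{FR,IQS1,DM,IQS2}]\label{t:blow}
Let $\cB$ be a linear space of linear maps $U\to W$ between finite-dimensional complex spaces. Let $\gamma$ be the maximum of $\dim U'-\dim\cB U'$ over subspaces $U'\subset U$, where $\cB U'$ is the span of all images of $U'$.
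\begin{enumerate}
\item[(a)] For every $k\ge1$, the largest rank in $\cB\otimes\CC^{k\times k}$ is divisible by $k$.
\item[(b)] For $k\ge\max\{\dim U,\dim W\}$, this rank equals $k(\dim U-\gamma)$.
\item[(c)] If $\cB$ is given by rational matrices, $\gamma$ is computable in deterministic polynomial time.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:rank}
For every $R$ we have $\dim\cN(R)\ge\kappa k$. If $k\ge e$, equality holds for generic $R$. Moreover, $\kappa$ is computable in deterministic polynomial time.
\end{theorem}

{\em Proof.} Let $U$ be the space of complex functions on $\cV$ vanishing at $o$. Let $W_\nu$ be the space of functions on the edges labelled $\nu$, modulo constants, and put $W=\bigoplus_\nu W_\nu$. Evaluation at sources and at targets defines maps $s_\nu,t_\nu:U\to W_\nu$. Let $\cB$ be their span. Then $\cN(R)$ is the kernel of $\sum_\nu(t_\nu\otimes I-s_\nu\otimes R_\nu)$. A generic element of $\cB\otimes\CC^{k\times k}$ has the kernel of such a map, because the coefficient of $t_\nu$ can be inverted separately in each summand. By Theorem~\ref{t:blow}, it is enough to show that $\gamma=\kappa$.

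The functions in $U$ that factor through a map $f$ form a space of dimension $|f(\cV)|-1$. Its image under $\cB$ has dimension at most $|f(\cE)|-\sigma$. Hence $\gamma\ge\kappa$, and $\dim\cN(R)\ge\kappa k$ for all $R$.

For the converse, assume $\gamma\ge1$. Let $F$ be the free group on $g_1,\dots,g_\sigma$, with a total order invariant under multiplication on both sides. The formal complex series on $F$ with well-ordered support form a division ring $\mathbb{D}$ \cite{Neumann}. Consider (\ref{twist}) for maps $r:\cV\to\mathbb{D}$ with $r_o=0$, where $R_\nu$ is left multiplication by $g_\nu$. This system is right $\mathbb{D}$-linear and sends $U'\otimes\mathbb{D}$ into $\cB U'\otimes\mathbb{D}$. Its solution space therefore has dimension at least $\gamma$. Gaussian elimination gives solutions $r^1,\dots,r^\gamma$ and vertices $i_1,\dots,i_\gamma$ such that
\[
f=(r^1,\dots,r^\gamma):\cV\to\mathbb{D}^\gamma
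\]
sends $i_l$ to the $l$th unit vector. We count the edges of this quotient.

View the elements of $\mathbb{D}^\gamma$ as complex functions on $\Lambda=\{1,\dots,\gamma\}\times F$, ordered lexicographically. Two distinct elements have a first point of difference. Left multiplication in the second coordinate preserves the order of $\Lambda$. For a finite nonempty set $Z\subset\mathbb{D}^\gamma$ and $q\in\Lambda$, let $\mu_Z(q)$ be the number of distinct restrictions of its elements to $\{q'\le q\}$, minus the number of distinct restrictions to $\{q'<q\}$. This is positive exactly when $q$ is the first point of difference of two elements of $Z$. Telescoping over these finitely many points gives
\[
\sum_q\mu_Z(q)=|Z|-1.
\]
Also, $\mu_Z(q)$ is a sum, over the restrictions to $\{q'<q\}$, of the number of their extensions to $q$ minus one. So it cannot decrease when $Z$ is enlarged.

Now let $Z=f(\cV)$, and let $Z_\nu$ and $Z'_\nu$ be the images of the sources and the targets of the edges labelled $\nu$. By (\ref{twist}), $Z'_\nu$ is a translate of $g_\nu Z_\nu$, and $|f(\cE)|=\sum_\nu|Z_\nu|$. Thus $\mu_{Z_\nu}(q)=\mu_{Z'_\nu}(g_\nu q)$, and
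\[
|f(\cE)|-\sigma=\sum_{\nu,q}\mu_{Z_\nu}(q)\le\sum_{\nu,q}\min\{\mu_Z(q),\mu_Z(g_\nu q)\}.
\]
Since $F$ is free, the pairs $\{q,g_\nu q\}$ are the edges of $\gamma$ disjoint trees on $\Lambda$. Root the $l$th tree at $(l,1)$. This is the first point of difference of $f(i_l)$ and $f(o)=0$, so $\mu_Z\ge1$ at each root. Bound each minimum by the value at the endpoint farther from the root. Every point other than a root is used once, which gives
\[
|f(\cE)|-\sigma\le|f(\cV)|-1-\gamma.
\]
Hence $\gamma\le\kappa$. \qedwhite

\medskip
\textbf{Example~1} To recover the graph of \cite{BTA}, take $\cV=\mathbb{S}$, a loop $(\nu,\nu,\nu)$ at each mode, and an edge $(\nu,\nu',\nu')$ for each permitted switch from $\nu$ to $\nu'$. For nonsingular $R_\nu$, (\ref{twist}) says that $r_\nu=r_{\nu'}$ across every permitted switch. So $\kappa+1$ is the number of connected components of the undirected graph of switches, and $\kappa=0$ exactly when that graph has a spanning tree.

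\section{Uniqueness of the basis transformation}\label{s:main}

Theorem~\ref{t:rank} does not apply directly to (\ref{lin}), where the same matrix $A_\nu$ acts on both sides. We proceed in three steps. For $\kappa=0$, the first two equations in (\ref{lin}) leave a space whose dimension is bounded independently of $n$. This bound excludes solutions of low rank, since such a solution could be replicated in a larger system. Finally, any second compatible model would produce a solution of low rank.

Let $S=(A_\nu,b_\nu)_{\nu\in\mathbb{S}}$, where $b_\nu$ is the first column of $B_\nu$. Define $\cT(S)$, $T\cdot S$ and $\cK(S)$ as before, keeping only the conditions on $A_\nu$ and $b_\nu$. Let $d(n)$ be the least value of $\dim\cK(S)$ at order $n$, which is also its generic value. Clearly $\Delta\le d(n)$.

\begin{lemma}\label{l:bound}
For every $n$, $d(n)\le\kappa n^2+e^3$.
\end{lemma}

{\em Proof.} For $n\le e$ there are at most $(v-1)n^2\le e^3$ unknowns. Let $n\ge e$ and take $S$ generic of order $n$. By Theorem~\ref{t:rank}, both $\cN(A)$ and $\cN(A^{-T})$ have dimension $\kappa n$. At order $n+1$, consider the system and the unknowns
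\[
\begin{pmatrix}A_\nu&0\\0&1\end{pmatrix},\quad\begin{pmatrix}b_\nu\\1\end{pmatrix},\qquad X_i=\begin{pmatrix}X^0_i&\eta_i\\ \zeta_i^T&\xi_i\end{pmatrix}.
\]
The first equation in (\ref{lin}) gives $\eta\in\cN(A)$ and $\zeta\in\cN(A^{-T})$. So the solutions with $\eta=\zeta=0$ have codimension at most $2\kappa n$.

For these solutions, $X^0\in\cK(S)$, and $\xi$ is constant on the sources and on the targets of each label. The product of such a function $\xi$ with any vector in $\CC^n$ lies in $\cN(A)$. These functions therefore form a space of dimension at most $\kappa$. Thus $d(n+1)\le d(n)+\kappa(2n+1)$, and induction completes the proof. \qedwhite

\begin{lemma}\label{l:low}
Suppose that $\kappa=0$ and $n>32e^8$. For generic $S$ of order $n$, there is no nonzero $X\in\cK(S)$ with ${\rm rank}\,X_i\le4e^3$ for all $i$.
\end{lemma}

{\em Proof.} Suppose otherwise. The constructible set of such pairs $(S,X)$ then has a dense projection. By generic smoothness, there is a holomorphic choice $S\mapsto X(S)$ on an open ball $\Omega$.

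{\em Step 1: two surjectivity properties.} Let $Y$ be the sum of the column spaces of the $X_i$. Let $Y_\nu\subset Y$ be the sum of the column spaces of $X_i-X_{i'}$ over sources $i,i'$ of edges labelled $\nu$. Then $\dim Y\le4e^4$, $\sum_\nu\dim Y_\nu\le4e^4$, and $A_\nu Y_\nu\subset Y$ by (\ref{lin}). After passing to a smaller ball, there are holomorphic matrices $P,U_\nu,U'_\nu$ such that the columns of $P$ and $PU_\nu$ are bases of $Y$ and $Y_\nu$, and
\begin{equation}\label{inv}
A_\nu PU_\nu=PU'_\nu.
\end{equation}
For a tuple $H$ of $n\times n$ matrices, put $L_H(Z)=(ZU'_\nu-H_\nu ZU_\nu)_\nu$, where $Z$ has size $n\times\dim Y$. Differentiating (\ref{inv}) in a direction $\dot A$ gives
\[
(\dot A_\nu PU_\nu)_\nu=L_A(\dot P)+(P\dot U'_\nu-A_\nu P\dot U_\nu)_\nu.
\]
The left-hand side ranges over the whole target space of $L_A$. The last term lies in a fixed space of dimension at most $2\dim Y\sum_\nu\dim Y_\nu\le32e^8<n$. So the image of $L_A$ has codimension less than $n$.

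The maps $Z\mapsto(G_\nu ZU'_\nu-H_\nu ZU_\nu)_\nu$, for arbitrary $G_\nu$ and $H_\nu$, form a space of the type $\cB\otimes\CC^{n\times n}$. The dimension of their target is divisible by $n$. By Theorem~\ref{t:blow}(a), a generic such map is onto. Dividing by $G_\nu$, we find that $L_H$ is onto for generic $H$.

For a matrix $Z$ with $n$ columns, $(ZA_\nu-H_\nu Z)PU_\nu$ is the $\nu$th component of $L_H(ZP)$. So for each $S\in\Omega$ and generic $H$ we have:
\begin{enumerate}
\item[(i)] every tuple of matrices of the appropriate size has the form $(E_\nu+ZA_\nu-H_\nu Z)_\nu$ with $E_\nu Y_\nu=0$.
\end{enumerate}
Let $Y'_\nu$ be the sum of the row spaces of $X_j-X_{j'}$ over targets $j,j'$ of edges labelled $\nu$. The same argument for rows gives, on a smaller ball and for generic $H$:
\begin{enumerate}
\item[(ii)] every tuple of matrices of the appropriate size has the form $(E'_\nu+Z'H_\nu-A_\nu Z')_\nu$ with $Y'_\nu E'_\nu=0$.
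\end{enumerate}
If (i) and (ii) hold for several tuples $H$, they hold for their block diagonal sum.

{\em Step 2: replication.} Put $M=e^3+1$. Choose $S^1,\dots,S^M\in\Omega$ such that (i) and (ii) hold for $S=S^l$ and $H=A^{l'}$ whenever $l\ne l'$. This excludes only finitely many proper analytic subsets of $\Omega^M$. Let $\tilde S$ be the system of order $Mn$ with block diagonal state matrices and stacked input vectors formed from $S^1,\dots,S^M$.

Consider the systems
\begin{equation}\label{family}
Q\begin{pmatrix}A_\nu&E'_\nu\\E_\nu&H_\nu\end{pmatrix}Q^{-1},\quad Q\begin{pmatrix}b_\nu\\h_\nu\end{pmatrix},\qquad Q=\begin{pmatrix}I&Z'\\Z&I\end{pmatrix}.
\end{equation}
Here $S=(A,b)$ is near $S^1$, and $(H,h)$ is near the sum of $S^2,\dots,S^M$. The matrices $E_\nu,E'_\nu,Z,Z'$ are small and satisfy $E_\nu Y_\nu(S)=0$ and $Y'_\nu(S)E'_\nu=0$. By these two conditions, the family $Q\,{\rm diag}(X_i(S),0)\,Q^{-1}$ belongs to the space $\cK$ of (\ref{family}).

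The map from these parameters to (\ref{family}) is a submersion at the point giving $\tilde S$. Indeed, the diagonal blocks and the input vectors vary freely, and (i) and (ii) supply all variations of the off-diagonal blocks. Hence every system close enough to $\tilde S$ has an element of $\cK$ close to ${\rm diag}(X(S^1),0,\dots,0)$.

The same holds for each of the $M$ blocks, and the resulting $M$ elements are linearly independent. So $\dim\cK\ge M$ on a neighbourhood of $\tilde S$, which gives $d(Mn)>e^3$. This contradicts Lemma~\ref{l:bound}. \qedwhite

\medskip
The next lemma passes from the linearized equations to global uniqueness. Its count of conditions on the output matrix is a nonlinear version of Amitsur's argument for locally linearly dependent operators \cite{Amitsur}.

\begin{lemma}\label{l:global}
Let $\kappa=0$ and $\delta\ge0$. Suppose that, for generic $S$ of order $n$, the space $\cK(S)$ has dimension at most $\delta$ and contains no nonzero $X$ with ${\rm rank}\,X_i\le4\delta$ for all $i$. Then $\cG$ is PE of order $n$.
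\end{lemma}

{\em Proof.} Discarding inputs and outputs can only enlarge $\cT(\cP)$. So we may take $m=p=1$ and write $\cP=(S,c)$, where $c=(c_\nu)$ collects the output rows. The matrices $D_\nu$ play no role. Let $\cU$ be a dense open set of systems $S$ that have the two stated properties and nonsingular $A_\nu$.

Suppose that $\cT(S,c)\ne\{I\}$ generically. By Lemma~\ref{l:fibre}(b), we can fix $S\in\cU$ such that, for generic $c$, the set $\cT(S,c)$ meets
\[
\cT^\circ=\{T\in\cT(S):\;T\ne I,\;T\cdot S\in\cU\}.
\]
Differentiating (\ref{glue}) shows that a tangent vector $\dot T$ to $\cT^\circ$ at $T$ gives an element $(\dot T_iT_i^{-1})$ of $\cK(T\cdot S)$. Hence $\dim\cT^\circ\le\delta$.

For $T\in\cT^\circ$, let $\rho_\nu$ be the dimension of the sum of the column spaces of $T_i^{-1}-T_{i'}^{-1}$ over sources $i,i'$ of edges labelled $\nu$. Put $\rho(T)=\sum_\nu\rho_\nu$. The tuples $c$ with $T\in\cT(S,c)$ form a subspace of codimension $\rho(T)$. For two edges $(i,\nu,j)$ and $(i',\nu,j')$ we have
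\[
T_i-T_{i'}=T_i(T_{i'}^{-1}-T_i^{-1})T_{i'},\qquad (T_j-T_{j'})A_\nu=A'_\nu(T_i-T_{i'}).
\]
So both $T_i-T_{i'}$ and $T_j-T_{j'}$ have rank at most $\rho_\nu$.

The sources and the targets of the $\sigma$ labels form $2\sigma$ subsets of $\cV$. Merging the vertices within each subset gives a quotient with $\sigma$ edges. Since $\kappa=0$, this quotient has one vertex. Thus every vertex is joined to $o$ by a chain of overlapping subsets, and a shortest chain uses each subset at most once. It follows that
\begin{equation}\label{lowT}
{\rm rank}(T_i-I)\le2\rho(T)\qquad\text{for all }i.
\end{equation}
In particular, $\rho(T)\ge1$.

The subspaces attached to the points of $\cT^\circ$ cover the generic $c$. So for some integer $\rho\ge1$, the constructible set $\{T\in\cT^\circ:\rho(T)=\rho\}$ has dimension at least $\rho$. Then $\rho\le\delta$, and this set contains a holomorphic curve with a nonzero tangent $\dot T$. By (\ref{lowT}), the difference quotients along the curve have rank at most $4\delta$, and so do their limits $\dot T_i$. Thus $(\dot T_iT_i^{-1})$ is a nonzero element of $\cK(T\cdot S)$ with all ranks at most $4\delta$. This contradicts $T\cdot S\in\cU$. \qedwhite

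\medskip
We can now answer Problem~\ref{p:main} for all large orders.

\begin{theorem}[Main result]\label{t:main}
Let $\cG$ satisfy Assumption~\ref{a:aut}, and let $\kappa$ be its deficiency.
\begin{enumerate}
\item[(a)] For every $n$ and generic $\cP$ of order $n$, the isomorphism classes of compatible models of order $n$ form a set of dimension $\Delta$, where
\[
\kappa n^2-(e-\sigma)(m+p)n\;\le\;\Delta\;\le\;\kappa n^2+e^3.
\]
\item[(b)] If $\kappa=0$ and $n>32e^8$, then $\cG$ is PE of order $n$. If $\cG$ is also strongly connected, one admissible sequence of length (\ref{length}) determines a generic model up to isomorphism, for each initial state and almost every input.
\item[(c)] For $n>\max\{32e^8,(m+p)e\}$, the automaton $\cG$ is PE of order $n$ if and only if
\[
|f(\cE)|-|f(\cV)|\ge\sigma-1\qquad\text{for every map }f\text{ on }\cV.
\]
\end{enumerate}
\end{theorem}

{\em Proof.} Part (a) follows from Lemmas~\ref{l:glue}, \ref{l:fibre} and~\ref{l:bound}. For (b), Lemmas~\ref{l:bound} and~\ref{l:low} verify the hypotheses of Lemma~\ref{l:global} with $\delta=e^3$. Lemma~\ref{l:finite} then gives the finite experiment. If $\kappa\ge1$ and $n>(m+p)e$, then $\Delta>0$ by (a). Together with (b), this proves (c). \qedwhite

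\section{Persistence of excitation at every order}\label{s:all}

The lower bound on $n$ can be dropped when (\ref{twist}) already has only the zero solution for some scalars $R_\nu$.

\begin{theorem}\label{t:scalar}
Suppose that $\cN(\lambda)=\{0\}$ for some $\lambda\in\CC^\sigma$. Then $\cG$ is PE of every order.
\end{theorem}

{\em Proof.} By Theorem~\ref{t:rank}, $\kappa=0$. The hypothesis is a rank condition, so it holds for generic $\lambda$. Take $A_\nu={\rm diag}(a_{\nu1},\dots,a_{\nu n})$ with generic entries and $b_\nu=(1,\dots,1)^T$. Let $X\in\cK(S)$. For $l\ne l'$, the $(l,l')$ entry of $X$ lies in $\cN((a_{\nu l}/a_{\nu l'})_\nu)$ and therefore vanishes. By (\ref{lin}), each diagonal entry is then constant on the targets and on the sources of each label. So it lies in $\cN(\lambda)$ and vanishes too. Hence $d(n)=0$, and Lemma~\ref{l:global} applies with $\delta=0$. \qedwhite

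\medskip
Since this test does not involve the size of the automaton, it extends to arbitrary signals. We call $\varphi:\mathbb{N}\to\mathbb{S}$ \emph{PE of order $n$} if there is an $N$ with the following property. For generic $\cP$, each $x(0)$ and almost every input, every model of order $n$ that reproduces $y(0),\dots,y(N-1)$ is isomorphic to $\cP$. We say that $\varphi$ obeys a \emph{balance law} if the sums $\sum_{k<N}\tau_{\varphi(k)}$ are bounded in $N$ for some nonzero $\tau\in\mathbb{Z}^\sigma$.

\begin{theorem}\label{t:signal}
(a) A signal that obeys no balance law is PE of every order.

(b) For $\sigma=2$, a signal is PE of every order if and only if it is not eventually periodic.
\end{theorem}

{\em Proof.} Suppose that $\varphi$ obeys no balance law, or that $\sigma=2$ and $\varphi$ is not eventually periodic. In both cases every mode occurs infinitely often.

Fix $n$. Take as vertices the words of length $2n$ that occur infinitely often in $\varphi$. Each word of length $2n+1$ that occurs infinitely often gives an edge from its prefix to its suffix, labelled by its middle letter. A tail of $\varphi$ labels a walk that uses every edge infinitely often, so this automaton is strongly connected. The words $\alpha_i$ and $\beta_i$ are the two halves of the vertex $i$. Hence all test words occur infinitely often. By Lemma~\ref{l:finite} and Theorem~\ref{t:scalar}, it remains to find $\lambda$ with $\cN(\lambda)=\{0\}$.

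For (a), take $\lambda=(1,\dots,1)$. If (\ref{twist}) has a nonzero solution, it has an integer one, and $\tau\ne0$ by connectedness. Along the walk, the sums of $\tau_{\varphi(k)}$ are differences of values of $r$. They are bounded, which is a contradiction.

For (b), take $\lambda=(2,2)$. If the labels of all closed walks at $o$ commuted, they would be powers of one word, and $\varphi$ would be eventually periodic. So there are labels $w,w'$ of closed walks at $o$ with $ww'\ne w'w$. Iterate (\ref{twist}) along these two words of equal length and subtract. This gives
\[
(\tau_1-\tau_2)\sum_l\epsilon_l2^l=0,
\]
where the $\epsilon_l\in\{0,\pm1\}$ are not all zero. The sum is nonzero, so $\tau_1=\tau_2$. Then $r+\tau_1$ doubles along every edge. It must vanish because every vertex lies on a closed walk. Thus $r$ is constant, and $r=0$.

Finally, let $\varphi$ be eventually periodic. If a mode never occurs, $\varphi$ is not PE. Otherwise, $\varphi$ labels a walk on an automaton consisting of a path leading into a cycle. Here $e=v$, so $\kappa\ge1$. The first vertex may lack an incoming edge, but the proof of Lemma~\ref{l:fibre} does not use such edges. For large $n$ and generic $\cP$ it gives a real $T\ne I$ in $\cT(\cP)$. The model $T\cdot\cP$ reproduces all outputs along $\varphi$. It is not isomorphic to $\cP$, since $\cO'_i=\cO_iT_i^{-1}$ and $T$ is not constant. \qedwhite

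\medskip
For example, the Fibonacci and Thue--Morse sequences identify generic two-mode systems of every order. Neither of them keeps a mode active for more than two steps.

\section{Examples}\label{s:ex}

\textbf{Example~2} A scheduler serves three modes once per frame, in the order $123$ or $132$. Its automaton has the edges
\[
(o,1,i),\quad(i,2,j),\quad(j,3,o),\quad(i,3,l),\quad(l,2,o).
\]
All six switches between distinct modes occur, and the frames may be chosen at random. Nevertheless $e-v=1<\sigma-1$, so $\kappa\ge1$ and $\Delta\ge n^2-2(m+p)n$. No experiment under this scheduler identifies a generic single-input/single-output system of order $n\ge5$.

Now allow the frame $213$ as well, as a further cycle through $o$. With $\lambda=(2,2,2)$, the three cycles give
\[
4\tau_1+2\tau_2+\tau_3=4\tau_1+2\tau_3+\tau_2=4\tau_2+2\tau_1+\tau_3=0.
\]
Hence $\tau=0$ and $r=0$. By Theorem~\ref{t:scalar}, the enlarged scheduler is PE of every order.

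\medskip
\textbf{Example~3} The scalar test can fail although the count holds. Let $\sigma=4$, and let $\cG$ consist of four cycles through $o$ labelled $1$, $2$, $3124$ and $3214$. The two loops force $\tau_1=\tau_2=0$. The other cycles give
\[
R_4R_2R_1\tau_3+\tau_4=R_4R_1R_2\tau_3+\tau_4=0.
\]
So $\cN(R)$ is isomorphic to the kernel of $R_4(R_2R_1-R_1R_2)$. This kernel is nonzero for all scalars, and zero for generic $2\times2$ matrices. Therefore $\kappa=0$. Theorem~\ref{t:main} applies, while Theorem~\ref{t:scalar} does not.

\section{Conclusions}\label{s: con}\label{s:con}

For generic LSSs of large known order and noise-free data, one integer decides whether a switching constraint given by an automaton permits identification. If the deficiency is zero, the admissible data fix the response to all switching sequences, including the forbidden ones. Otherwise, each unit of deficiency leaves about $n^2$ parameters free, as many as one unknown state basis.

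The threshold $32e^8$ comes from the proof and has not been optimized. We do not know whether $\kappa=0$ implies PE of every order. The results concern uniqueness, and they provide neither an efficient method for computing the model nor error bounds under noise.

\end{document}
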